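# One Nat per Synaptic Time Constant: The Capacity of Deep, Pulse-Gated Chains of Excitatory Poisson Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Gating pulses allow a feedforward chain of neural populations to propagate a graded amplitude. Here, we determine how much information per second such a chain can carry. We consider $M$ layers of $N$ Poisson neurons with all-to-all excitatory coupling and synapses that are cascades of exponential filters. The activity functions may be any bounded, nondecreasing functions of slope at most one, and the gating may be any modulation fixed in advance. For long messages, and depths with $\log N\ll\log M\ll N$, we prove that the Shannon capacity tends to $1/\tau$ nats per unit time when the coupling strength exceeds one, and to zero when it is below one. Here $\tau$ is the slowest synaptic time constant. The limit depends on neither population size nor peak firing rate, and it is attained by multilevel packets carried by rhythmic, overlapping gates. For the mean-field model with small, bounded disturbances, we obtain the same limit and prove that gating is necessary: every ungated chain has rate $O(M^{-1/2})$.

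## Introduction

Rhythmic, coherent activity is widely thought to regulate communication between neural populations [1, 2]. Feedforward chains are the usual setting in which to test this idea. Synfire chains propagate volleys stably, but draw them toward a stereotyped size [3, 4]. Chains held near threshold by background input can propagate firing rates [5].

Sornborger, Wang and Tao showed that timed pulses transfer a current amplitude exactly in a mean-field model [6]. Wang, Sornborger and Tao then let the pulses overlap, generated them with a second chain, and found graded solutions for coupling strengths down to about one [7]. Later work on these synfire-gated synfire chains (SGSCs) identified an approximate line attractor [8] and computed the mutual information carried by a packet [9]. These studies leave open how fast information can be streamed through a chain, whether another code could do much better than graded packets, and whether gating is needed at all.

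A single layer suggests a very high limit. A population of $N$ Poisson neurons with peak rate $r$ has capacity $Nr/e$ [10], and an exponential synapse loses nothing, since it is an invertible filter. General results on long cascades [11, 12] concern memoryless links, and so do not capture interference between successive packets.

The closest result that we know is due to Baggio, Rutten, Hennequin and Zampieri [13]. They studied linear networks with Gaussian packets and a receiver that treats earlier packets as noise. For one node with time constant $\tau$, their rate tends to $1/\tau$ at low noise. In that setting, the bound comes from the restriction on the receiver, which could do arbitrarily better by subtracting the interference.

Here, we show that in a sufficiently deep excitatory chain of Poisson neurons, with coupling strength above one, $1/\tau$ is the true Shannon capacity. The sender and receiver are unrestricted, and the monotone activity functions and the gating are optimized. We attain the capacity with a quantized version of the overlapping-pulse mechanism of [7]. Finally, in the mean-field model with bounded disturbances, we show that removing the gate reduces the limiting rate to zero.

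## Results

Each neuron in layer $j$ fires at the rate $f_j(t,I_j(t))\in[0,r]$, where $I_j$ is the synaptic current. The activity function $f_j$ is nondecreasing in the current, with slope at most one. Its dependence on $t$ and $j$ represents gating, and is arbitrary but independent of the message.

Each spike adds $(S/N)h$ to the downstream current. The kernel $h$ is a convolution of unit-area exponentials whose largest time constant is $\tau$. We write $C(N,M,D)$ for the largest mutual information per unit time between a message and the spikes of layer $M$ during $[0,D]$. Full definitions are in Materials and Methods, and proofs are in the Appendices.

**Theorem 1 (capacity).** *Fix $h$, $r$ and $S$. Let $N,M,D\to\infty$ with $\log N\ll\log M\ll N$ and $D\gg M\tau$. Then*
$$
C(N,M,D)\longrightarrow
\begin{cases}1/\tau, & S>1,\\ 0, & S<1.\end{cases}
$$

For $\tau=5$ ms, the value used in [7], this is about 289 bits per second. The upper bound follows from an inequality that holds at every size.

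**Theorem 2 (finite-size bound).** *Let $S\ge1$ and $\nu=Nr\tau\ge1$. Suppose that each layer fires only within a fixed interval of length $D$, which may depend on the layer. For every $\ell\ge1$, the mutual information between the message $W$ and the output spike train $\xi_M$ satisfies*
$$
\mathcal I(W;\xi_M)\le\Big\lceil \frac{D}{\ell\tau}\Big\rceil\Big[\ell+\log\big(10^5S\nu^3\ell^3\big)\Big]+10^5S\nu^5\ell^4e^{\ell}\,\frac{D}{M\tau}. \tag{1}
$$

Polynomial depth already removes the advantage of a large population. If $N\to\infty$, $M\ge N^{11}$ and $D\gg M\tau$, the choice $\ell=\frac12\log M$ gives
$$
\tau C\le1+6\,\frac{\log N}{\log M}+o(1).
$$

To see where the bound comes from, drive the chain with two messages and the same noise. The number of sign changes in the difference of their spike trains cannot increase from layer to layer. If the rate exceeds $1/\tau$, a window of length $\ell\tau$ contains many more than $e^\ell$ spike patterns, so different patterns must leave almost the same synaptic current. We show that such coincidences destroy sign changes at a definite rate. The first layer supplies only finitely many sign changes per unit time, and a deep chain would exhaust them.

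The optimal chain uses gates of fixed length $T$, offset by $T_0<T$ from layer to layer, as in [7]. Each packet takes one of $K$ amplitudes, which a gated staircase activity function restores at every layer. The gates repeat with period approximately $\tau\log K$. This is the time needed for the remnant of one packet to fall below one step of the next, so each period delivers $\log K$ nats.

We next ask whether the gate can be removed. In the mean-field model, let every current be subject to an unknown disturbance of size at most $\varepsilon$. Let $R(\varepsilon,M,D)$ be the largest rate of error-free transmission. Let $R_0(\varepsilon,M,D)$ be the same quantity for *ungated* chains, whose activity functions may depend on the layer but not on time.

**Theorem 3 (necessity of gating in the mean-field model).** *Fix $h$, $r$, $S>1$ and $A>1$.*

*(a) For fixed $\varepsilon>0$, let $M\to\infty$ with $M\ll D/\tau\le M^A$. Then*
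$$
1-\omega(\varepsilon)\le\liminf\tau R\le\limsup\tau R\le1,
$$
*where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(b) For every $\varepsilon>0$, there is a constant $c_\varepsilon$ such that $\tau R_0\le c_\varepsilon M^{-1/2}$ whenever $D\ge M\tau$.*

Part (b) covers linear, sigmoidal and staircase activity functions alike. Thus, in this model, no fixed nonlinearity can substitute for a timing signal.

Some condition on depth is unavoidable, because the linear transfer mechanism of [6] exceeds $1/\tau$ in shallow chains.

**Proposition 4 (shallow chains).** *Let $h$ be a single exponential, $S\ge e$, $M\ge7$ and $D\ge M\tau$. Then*
$$
\tau R(\varepsilon,M,D)\ge\Big(1-\frac{M\tau}{D}\Big)\frac{\log\big(r/(200M\varepsilon)\big)}{\log(M+1)}.
$$
*In the spiking model, if $M=\lfloor N^\alpha\rfloor$ with $0<\alpha<1/4$ and $D=M^2\tau$, then $\liminf_{N\to\infty}\tau C\ge\frac1{2\alpha}-1>1$.*

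## Discussion

A deep excitatory chain accepts information only as fast as its slowest synaptic filter forgets. A receiver may undo interference at the end of a short chain, but the intermediate layers cannot, because they respond monotonically to a single current. Within this class of circuits, rhythmically gated amplitude packets are asymptotically optimal. Codes based on spike timing or waveform cannot improve on them.

The result also suggests a role for inhibition. An exponential current followed by a matched, delayed inhibitory copy gives a kernel of compact support. The construction of Appendix 2 then works with a period independent of $K$, and its mean-field rate grows as $\log(1/\varepsilon)$ at any depth.

Our theorems do not cover voltage reset, recurrent connections, sparse connectivity, or gates controlled by the message, all of which appear in the simulations of [7]. The depths at which (1) becomes sharp are far greater than anatomical ones, so Theorem 1 describes the limit of stable propagation. We have not determined the capacity at intermediate depths or at $S=1$. We also do not know whether Theorem 3(b) has an analogue when spiking noise is the only perturbation.

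## Materials and Methods

### The Gated Spiking Chain

Let $h=h_1*\cdots*h_d$, where $h_i(t)=\tau_i^{-1}e^{-t/\tau_i}\mathbf 1_{t\ge0}$ and $\tau=\tau_1\ge\dots\ge\tau_d>0$. An activity function is a measurable map $f_j(t,I)$ into $[0,r]$ that is nondecreasing and 1-Lipschitz in $I$. The thresholded-linear model of [7], with saturation, is the case
$$
f_j(t,I)=\min\big(r,\,[I+p_j(t)-g_0]^+\big). \tag{2}
$$
Neurons with different activity functions or gates are included by taking the population average.

A message $W$, with finitely many possible values, selects an arbitrary measurable input current $I_1$. Given the earlier layers, the pooled spike train $\xi_j$ is Poisson with intensity $Nm_j$, where
$$
m_j(t)=f_j(t,I_j(t)),\qquad I_{j+1}=\frac SN\,h*\xi_j,\qquad j=1,\dots,M. \tag{3}
$$
Firing is confined to $[0,D]$, except that Theorem 2 allows each layer its own interval. The capacity $C(N,M,D)$ is the supremum of $\mathcal I(W;\xi_M)/D$ over activity functions, message distributions and input currents.

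Theorem 2 also holds for random gates that are independent of the message and of the spiking noise in (3), by conditioning on them. This includes gates produced by a separate, noisy synfire chain.

### The Mean-Field Chain

The mean-field currents obey
$$
I_{j+1}=S\,h*m_j+\zeta_{j+1},\qquad |\zeta_{j+1}(t)|\le\varepsilon, \tag{4}
$$
with arbitrary measurable disturbances $\zeta_{j+1}$. A *code* is a set of inputs, no two of which can produce the same output $I_{M+1}$ on $[0,D]$, whatever disturbances each receives. The rate $R$ is the supremum of $D^{-1}\log|\text{code}|$ over codes and activity functions. For $R_0$, we require $f_j(t,I)=f_j(I)$ on $[0,D]$.

### Coupling Different Messages

Give each layer an independent Poisson set $\Omega_j$ of *candidates* $(t,y)$, with intensity $N\,dt\,dy$ on the product of its firing interval and $[0,r]$. A candidate becomes a spike when $y<m_j(t)$. This realizes (3) for all messages at once, with noise $\Omega=(\Omega_j)$ independent of $W$. By data processing, for every $j\le M$,
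$$
\mathcal I(W;\xi_M)\le\mathcal I(W;\xi_j)\le H(\xi_j\mid\Omega). \tag{5}
$$

Several of our tools are adapted from other fields. Sign-change counting comes from total positivity and monotone dynamics [14, 15]. Its use on random pairs of trajectories follows Liggett [16] and Slijepčević [17]. Counting words through their branching prefixes is standard in combinatorics [18]. The staircase is in the spirit of the robust integrator of [19], and Theorem 3(b) is motivated by the instability of patterns in homogeneous scalar diffusion equations [20].

Logarithms are natural, and $a\ll b$ means $a/b\to0$. In the Appendices, we set $\tau=1$.

## Appendices

### Appendix 1: The Upper Bound

#### Runs of Discrepancies

Drive the chain with two messages $w,w'$ and the same noise. A *discrepancy* in layer $j$ is a spike present for only one of them. It has sign $+$ if it belongs to $w$, and sign $-$ otherwise. A *run* is a maximal block of consecutive discrepancies of one sign. Let
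$$
V=h_1*\big(\xi_j(w)-\xi_j(w')\big),\qquad \delta=\frac1{4S}.
$$
The right-continuous function $V$ jumps by $\pm1$ at discrepancies, and $e^tV(t)$ is constant between them.

A run of sign $\sigma$, with last discrepancy at time $b$, is *weak* if $\sigma V(b)\le\delta$. Let $Z_j$ be the number of runs, and $Y_j$ the number of weak runs.

**Lemma 1.** *For any two messages, $\sum_{j=1}^M\mathbb EY_j\le2\nu D$.*

*Proof.* For a bounded function $v$ that vanishes in the far past, let $Z(v)$ be the greatest length of a sequence $t_1<\dots<t_k$ on which $v$ is nonzero and alternates in sign. Exponential filtering cannot increase $Z$. Indeed, if $h_i*v$ alternates on such a sequence, then the integrals of $e^{s/\tau_i}v(s)$ over $(-\infty,t_1),(t_1,t_2),\dots,(t_{k-1},t_k)$ alternate. Hence $v$ alternates on some points of these intervals.

Assign each time $t$ with $V(t)\ne0$ to the latest run that has begun by time $t$ and has the sign of $V(t)$. If $t<t'$ and $V(t)V(t')<0$, a discrepancy with the sign of $V(t')$ occurs in $(t,t']$. Therefore $t'$ is assigned to a strictly later run than $t$. Let $v$ be zero at times assigned to weak runs, and equal to $V$ elsewhere. Then
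$$
Z(v)\le Z_j-Y_j .
$$

Consider a weak positive run, with first discrepancy at $s$ and last at $b$. On $[s,b)$, the function $e^tV$ is nondecreasing, and $V(b^-)\le\delta-1<0$. So $V<0$ there. From $b$ until the next positive run begins, $e^tV$ is nonincreasing, so $V(t)\le\delta e^{-(t-b)}$. The integral of $|V|$ over the times assigned to this run is therefore at most $\delta$. Negative runs are symmetric, and so
$$
\|V-v\|_1\le\delta Y_j .
$$

Apply the remaining filters $h_2,\dots,h_d$ to $V$ and $v$, obtaining $u$ and $\tilde u$. Then $Z(\tilde u)\le Z_j-Y_j$ and $\|u-\tilde u\|_1\le\delta Y_j$.

The two currents in layer $j+1$ differ by $(S/N)u$. Given the earlier layers, discrepancies in layer $j+1$ therefore have the sign of $u$, and have intensity at most $S|u|$. Those that also have the sign of $\tilde u$ form at most $Z(\tilde u)$ runs. The others occur where $u\tilde u\le0$, and there $|u|\le|u-\tilde u|$. Their expected number is at most $S\delta Y_j$, and inserting one adds at most two runs. Thus
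$$
\mathbb EZ_{j+1}\le\mathbb E\,[Z_j-Y_j+2S\delta Y_j]=\mathbb EZ_j-\tfrac12\mathbb EY_j .
$$
Sum over $j<M$, and use $Y_M\le Z_M$ and $\mathbb EZ_1\le\nu D$. ∎

#### Counting Spike Patterns

Fix the noise, a layer $j$, and a window $J=(a,a+\ell]$ with candidate times $t_1<\dots<t_n$. The *pattern* of a message is the string $b_1\dots b_n\in\{0,1\}^n$ that records which candidates become spikes. Two messages *conflict* in $J$ if they have a weak run whose last discrepancy lies in $J$. Put
$$
X=n+\sum_{s\le a}e^{-(a-s)},\qquad n_0=5\nu\ell,\qquad \Gamma=18Sn_0^2e^\ell,
$$
where the sum is over the candidate times of layer $j$.

**Lemma 2.** *If $X\le n_0$, a set of messages with no conflict in $J$ has at most $\Gamma$ distinct patterns.*

*Proof.* Give each message the word $(c;b_1\dots b_n)$, where $c$ is $(h_1*\xi_j)(a)$ rounded down to a multiple of $\delta/2$. Define the *value* of a prefix $(c;b_1\dots b_{i-1})$ to be
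$$
c+\sum_{k<i}b_ke^{t_k-a}\in[0,n_0e^\ell].
$$
Call a prefix *branching* if both continuations, $b_i=0$ and $b_i=1$, occur in the set.

We claim that distinct branching prefixes of the same length have values at least $\delta/2$ apart. Suppose not. Their binary parts must differ, since otherwise their values would differ by a nonzero multiple of $\delta/2$. Let $k<i$ be the last position at which they differ, and order them so that $b_k=1$ and $b'_k=0$.

Choose a message $w$ that continues the first prefix with $b_i=0$. Choose a message $w'$ that continues the second with $b'_i=1$. This pair has a positive discrepancy at $t_k$, and its next discrepancy, at $t_i$, is negative. So a positive run ends at $t_k$.

The number $e^{t_k-a}V(t_k)$ equals the difference of the two values, up to a rounding error smaller than $\delta/2$. Hence $|V(t_k)|<\delta$, and the run is weak. This is a conflict, which proves the claim.

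There are thus at most
$$
1+2n_0e^\ell/\delta\le9Sn_0e^\ell
$$
branching prefixes of each length, and at most this many values of $c$. When the length increases by one, the number of prefixes increases by the number of branching prefixes. So the number of words is at most $(n+1)\,9Sn_0e^\ell\le\Gamma$. ∎

#### Proof of Theorem 2

Take two independent copies of the message. By Lemma 1, there is a layer $j$ with $\mathbb EY_j\le2\nu D/M$, where the expectation now includes the messages. Cover the firing interval of this layer by $\lceil D/\ell\rceil$ disjoint windows of length $\ell$. Let $q_J(\Omega)$ be the conditional probability that the two messages conflict in $J$. Then
$$
\sum_J\mathbb Eq_J\le 2\nu D/M. \tag{6}
$$

First fix $J$ and a noise realization with $X\le n_0$. Draw independent messages $W_0,\dots,W_k$, where $k=\lfloor n_0\Gamma\rfloor$. Deleting one member of each conflicting pair leaves a set to which Lemma 2 applies. The expected number of distinct patterns is therefore at most $\Gamma+\binom{k+1}2q_J$. By symmetry, the pattern of $W_0$ differs from all the others with probability at most
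$$
\frac\Gamma{k+1}+\frac{kq_J}2 .
$$

Given $W_1,\dots,W_k$, we can describe the pattern of $W_0$ by the index of a match or, if there is none, by a flag and at most $n_0$ bits. Since $W_0$ is independent of the other messages, the entropy of its pattern is at most
$$
\log(k+1)+n_0\Big(\frac\Gamma{k+1}+\frac{kq_J}2\Big)\le\log(2n_0\Gamma)+1+\tfrac12n_0^2\Gamma q_J . \tag{7}
$$

When $X>n_0$, we bound this entropy by $n\le X$. The variable $X$ is a Poisson sum, at rate at most $\nu$, of a function with values in $[0,1]$ and integral at most $\ell+1$. Hence
$$
\mathbb Ee^X\le e^{(e-1)\nu(\ell+1)}\le e^{4\nu\ell}.
$$
Since $xe^{-x}$ decreases for $x\ge1$,
$$
\mathbb E[X;X>n_0]\le n_0e^{-n_0}e^{4\nu\ell}=5\nu\ell e^{-\nu\ell}<2 . \tag{8}
$$

Average over the noise and sum over windows. By subadditivity of entropy and (6)–(8),
$$
H(\xi_j\mid\Omega)\le\lceil D/\ell\rceil\big[3+\log(2n_0\Gamma)\big]+n_0^2\Gamma\,\nu D/M .
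$$
Here $2n_0\Gamma=4500S\nu^3\ell^3e^\ell$ and $n_0^2\Gamma\nu=11250S\nu^5\ell^4e^\ell$. Since $4500e^3<10^5$, inequality (5) gives (1). ∎

#### The Upper Bounds in Theorem 1

For $S>1$, take $\ell=\frac12\log M$ in (1). Because $\log N\ll\log M$ and $D\gg M$, the first term is $(1+o(1))D$ and the second is $o(D)$.

For $S<1$, consider the two trajectories in which layer 1 fires all of its candidates, or none. By monotonicity, the spike train of every message lies between these two in every layer. Each discrepancy between them produces at most $S$ discrepancies on average in the next layer. Therefore
$$
H(\xi_M\mid\Omega)\le S^{M-1}\nu D\log2=o(D),
$$
and (5) completes the proof. ∎

### Appendix 2: Attaining the Capacity with Overlapping Gates

In this appendix, constants depend only on $h$, $r$ and $S$.

#### The Packet Waveform

Let $S>1$. Let $U$ be a random variable with density $h$, mean $T_0$ and variance $\sigma^2$. Define
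$$
\psi(s)=\Big[\frac{4s(T-s)}{T^2}\Big]^+,\qquad \Psi(s)=S(h*\psi)(s+T_0)=S\,\mathbb E\,\psi(s+T_0-U).
$$
Thus $\Psi$ is the current that the firing rate $\psi$ produces during the downstream gate.

**Lemma 3.** *For sufficiently large $T$, there are $\lambda>1$ and $\Psi_0>0$ such that $\Psi\ge\lambda\psi$ and $\Psi\ge\Psi_0$ on $[0,T]$.*

*Proof.* Put $b=T_0/3$ and take $T\ge6b$. The events $T_0-U\in[b,2b]$ and $U-T_0\in[b,2b]$ both have probability at least some $p>0$, independent of $T$. For each $s\in[0,T]$, one of them forces $s+T_0-U\in[b,T-b]$, where $\psi\ge2b/T$. Hence $\Psi\ge\Psi_0=2Spb/T$.

Since $\psi$ dominates the untruncated parabola, we also have $\Psi/S\ge\psi-4\sigma^2/T^2$ on $[0,T]$. Combining the two bounds,
$$
\psi\le\frac\Psi S\Big(1+\frac{2\sigma^2}{pbT}\Big).
$$
The factor in parentheses is smaller than $S$ for large $T$. ∎

#### The Code

Fix such a $T$, and put $\gamma=\frac12(1-1/\lambda)$. Let $\phi$ equal $a$ on $[a-\gamma,a+\gamma]$, for $a=0,\dots,K-1$. Extend it linearly between these plateaus and as a constant beyond them. Its slope is at most $\lambda$.

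Set $\varepsilon_K=\gamma r\Psi_0/(2K)$. Choose a period $P>T+T_0$ such that
$$
Sr\,\mathbb P(U\ge P-T)\le\varepsilon_K. \tag{9}
$$
Since $\mathbb P(U\ge x)=O((1+x)^{d-1}e^{-x})$, we may take $P=(1+o(1))\log K$ as $K\to\infty$.

Gate $k\ge0$ of layer $j$ opens at time $t_{j,k}=(j-1)T_0+kP$. We set $f_j=0$ outside the gates, and
$$
f_j(t_{j,k}+s,I)=\frac rK\,\psi(s)\,\phi\Big(\frac{KI}{r\Psi(s)}\Big),\qquad0\le s\le T.
$$
This function takes values in $[0,r]$, and its slope in $I$ is at most $\lambda\psi/\Psi\le1$.

To send a symbol $a_k\in\{0,\dots,K-1\}$, we use the input $I_1(t_{1,k}+s)=a_kr\Psi(s)/K$. Suppose that, in layer $j$,
$$
\big|I_j(t_{j,k}+s)-a_kr\Psi(s)/K\big|\le2\varepsilon_K,\qquad0\le s\le T. \tag{10}
$$
Then the argument of $\phi$ lies on the plateau of $a_k$, so the firing rate during this gate is exactly $a_kr\psi/K$.

During gate $k$ of the next layer, this firing contributes $a_kr\Psi/K$ to $S\,h*m_j$. Later packets contribute nothing, because $P>T+T_0$. By (9), earlier packets contribute at most $\varepsilon_K$, whether or not they were transmitted correctly. So (10) passes to layer $j+1$, provided that $|\zeta_{j+1}|\le\varepsilon_K$ during its $k$th gate.

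At $j=M+1$, inequality (10) determines $a_k$, since $\gamma<\frac12$. At least $(D-MT_0-T)/P$ symbols arrive by time $D$. For $D\gg M$ and $\varepsilon\le\varepsilon_K$, we therefore have a mean-field code of rate
$$
(1-o(1))\,\frac{\log K}{P}, \tag{11}
$$
and $(\log K)/P\to1$ as $K\to\infty$.

#### Spiking Noise

The spiking currents satisfy the equation in (4), with $\zeta_{j+1}=(S/N)\,h*(\xi_j-Nm_j)$.

**Lemma 4.** *There is $c>0$ such that, for $0<\varepsilon\le1$, every layer, and every time interval of unit length,*
$$
\mathbb P\big(\sup|\zeta_{j+1}|>\varepsilon\big)\le4e^{-cN\varepsilon^2}.
$$

*Proof.* Condition on $m_j$, and let $F(t)$ be the spike count up to time $t$ minus its mean. Then
$$
\zeta_{j+1}(t)=-\frac SN\int_0^\infty h'(s)\,[F(t)-F(t-s)]\,ds .
$$
Let the interval be $[t_0-1,t_0]$. Suppose that, for each integer $i\ge0$, $F$ stays within $(1+i)x$ of its initial value on $[t_0-i-1,t_0-i]$. Then $|F(t)-F(t-s)|\le(s+2)(s+3)x$. Since $h'$ decays exponentially, this gives $|\zeta_{j+1}|\le c_1x/N$ on the interval.

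Take $x=N\varepsilon/c_1$. By Bernstein's maximal inequality for a compensated Poisson process, the $i$th condition fails with probability at most
$$
2\exp\Big(-\frac{(1+i)^2x^2}{2Nr+2(1+i)x/3}\Big)\le2e^{-c(1+i)N\varepsilon^2}.
$$
If $cN\varepsilon^2\ge1$, summing over $i$ proves the claim. Otherwise, the claimed bound exceeds one. ∎

#### The Lower Bound in Theorem 1

Take $K=\lfloor(N/\log M)^{1/3}\rfloor$, which tends to infinity, and send independent, uniform symbols. The receiver computes $I_{M+1}$ from $\xi_M$. Since $N/K^2\ge K\log M$, Lemma 4 shows that each symbol is decoded incorrectly with probability at most
$$
4M\lceil T\rceil e^{-cN\varepsilon_K^2}\le4M\lceil T\rceil e^{-c'K\log M}\longrightarrow0 .
$$
By independence and Fano's inequality, each symbol contributes at least $(1-o(1))\log K$ to the mutual information. Hence $\liminf C\ge1$. With Appendix 1, this proves Theorem 1. ∎

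#### Additive Pulses

For a single exponential kernel, the mean-field model (2) with square pulses also approaches rate one as $S\to\infty$. Fix $\varepsilon$ and a period $P>\log2$. Put $\rho=e^{-P}$ and $T=T_0=S^{-1/2}$, and take $g_0>Sr+\varepsilon$.

A saturated packet leaves the current $B=Sr(1-e^{-T})$, which tends to infinity with $S$. During the downstream gate, the undisturbed current is at least $Be^{-T}$ if the packet was present, and at most $B\rho/(1-\rho)$ if it was absent. Since $\rho<\frac12$, the gap exceeds $r+2\varepsilon$ for large $S$. A pulse that lowers the threshold to $B\rho/(1-\rho)+\varepsilon$ then transfers one bit per period without error.

### Appendix 3: Mean-Field Chains with and without Gating

#### Proof of Theorem 3(a)

The lower bound is (11), with $K=\lfloor\gamma r\Psi_0/(2\varepsilon)\rfloor$ for small $\varepsilon$.

For the upper bound, we may assume $\varepsilon\le1$. Take any finite code, and send a uniformly chosen word through the spiking chain with the same activity functions and
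$$
N=\lceil c^{-1}\varepsilon^{-2}\log(8MD^2)\rceil=O(\log M).
$$
By Lemma 4, with probability at least $1-1/D$, all disturbances are at most $\varepsilon$ on $[0,D]$. On that event, $\xi_M$ determines the word. Fano's inequality gives
$$
(1-1/D)\log|\text{code}|\le\mathcal I(W;\xi_M)+\log2 .
$$
By (1), with $\ell=\frac12\log M$, the right side is at most $(1+o(1))D$. ∎

#### Proof of Theorem 3(b)

We show that, for each input, some small constant disturbance makes the output nearly constant over most long stretches of time.

Fix an input. Use a superscript $b$ for the solution with $\zeta_{j+1}\equiv b$ in every layer. Put $G_j^b=S\,h*m_j^b$, so that $I^b_{j+1}=G_j^b+b$. With $L=Sr$, the function $G_j^b$ takes values in $[0,L]$ and is $L$-Lipschitz on $(-\infty,D]$. We claim that, for $\beta>0$,
$$
I_{j+1}^{b+\beta}(t)\ge I_{j+1}^b(t-\theta)\qquad\text{whenever } 0\le\theta\le j\beta/L\ \text{ and }\ \theta\le t\le D. \tag{12}
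$$

For $j=0$, both sides are the same input. Assume the claim for $j-1$. Since $f_j$ is nondecreasing and independent of time,
$$
m_j^{b+\beta}(t)\ge m_j^b(t-\theta)\qquad\text{for }0\le\theta\le(j-1)\beta/L .
$$
This also holds when $t<\theta$, as the right side then vanishes. Convolving with $Sh$ gives $G_j^{b+\beta}(t)\ge G_j^b(t-\theta)$. A further delay of at most $\beta/L$ changes the right side by at most $\beta$, which is the difference between the two disturbances. This proves (12).

Now set
$$
Q=\lceil\sqrt M\,\rceil,\qquad\beta=\frac{\varepsilon}{2Q},\qquad\Theta=\frac{M\beta}{L},\qquad y_q=I_{M+1}^{q\beta}\quad(0\le q\le Q).
$$
Divide $[0,D]$ into $n=\lceil2D/\Theta\rceil$ equal blocks. Let $\mu_{q,i}$ be the minimum of $y_q$ on block $i$, and let $\operatorname{osc}_iy_q$ be its maximum minus its minimum there. By (12),
$$
\operatorname{osc}_iy_q\le\mu_{q+1,i+1}-\mu_{q,i}\qquad(q<Q,\ i<n).
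$$
The right sides telescope along at most $n+Q$ diagonals, each contributing at most $L+\varepsilon$. Therefore, for some $q<Q$,
$$
\sum_{i<n}\operatorname{osc}_iy_q\le(L+\varepsilon)(n/Q+1).
$$

From here on, constants may depend on $\varepsilon$. Since $\Theta$ is of order $\sqrt M$ and $D\ge M$, we have $n=O(D/\sqrt M)$. Call a block *rough* if it is the last block or if $\operatorname{osc}_iy_q>\varepsilon/4$. There are $O(D/M)$ rough blocks.

Divide each rough block into $\lceil2L\Theta/\varepsilon\rceil=O(\sqrt M)$ equal pieces, and leave the other blocks whole. This gives $O(D/\sqrt M)$ pieces, on each of which $y_q$ oscillates by at most $\varepsilon/4$. On each piece, replace $y_q$ by its minimum, rounded down to a multiple of $\varepsilon/4$.

The resulting step function is within $\varepsilon/2$ of $y_q$. Since $q\beta\le\varepsilon/2$, the change can be absorbed into the last disturbance. So this step function is a possible output for the given input.

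It is specified by the set of rough blocks and by one of at most $4L/\varepsilon+3$ values on each piece. There are thus $\exp O(D/\sqrt M)$ such functions. Distinct words of a code must give distinct functions, and so $R_0=O(M^{-1/2})$. ∎

### Appendix 4: Shallow Chains

We prove Proposition 4. We may assume $200M\varepsilon\le r$, since the bound is otherwise trivial.

Use gates of unit length, opening at $t_{j,k}=j-1+kP$, with $P=\log(M+1)>2$. During a gate, take $f_j=\min(r,(e/S)I^+)$, and otherwise take $f_j=0$. The upstream layer is silent during each gate, so the current there is $a_{j,k}e^{-s}+\zeta_j$, where $s=t-t_{j,k}$. Choose an input of the same form, with $a_{1,k}\in[r/8,r/4]$.

Let $\rho=e^{-P}=1/(M+1)$, and let $\Sigma$ be the shift $(\Sigma a)_k=a_{k-1}$, with $a_{-1}=0$. As long as the gated currents lie in $[0,r]$, integration of (4) gives
$$
(1-\rho\Sigma)\,a_{j+1}=a_j+z_j,\qquad\|z_j\|_\infty\le2\varepsilon .
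$$
For $|i|\le M$, the operator $(1-\rho\Sigma)^i$ has norm at most $e$. For $i<0$, it dominates the identity entrywise. By induction,
$$
a_{j,k}\in[r/8-6M\varepsilon,\ er/4+6M\varepsilon],
$$
so the gated currents do remain in $[0,r]$.

The receiver reads $a_{M+1}$ to within $\varepsilon$ and applies $(1-\rho\Sigma)^M$. This recovers $a_1$ to within $e(2M+1)\varepsilon\le9M\varepsilon$. Amplitudes spaced by $20M\varepsilon$ are therefore distinguishable, and there are at least $r/(160M\varepsilon)$ of them. At least $(D-M)/P$ packets arrive by time $D$, which proves the first statement.

For the second, use this code with $\varepsilon=N^{-1/2}\log N$. By Lemma 4, the spiking noise stays below $\varepsilon$ in all layers, throughout $[0,D]$, with probability tending to one. Fano's inequality then gives $\liminf C\ge(\frac12-\alpha)/\alpha$. ∎
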